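# The Complexity of Inclusive Recursion in Data-Free Nfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nfer is a rule-based Runtime Verification language that derives time intervals from event traces. Satisfiability of data-free nfer is undecidable, but it is known to be in PTime for inclusive specifications and decidable for cycle-free ones. We study a class containing both fragments: the specifications in which no cycle depends on an exclusive rule.

We show that satisfiability for this class is Ackermann-complete, and hard already with a single exclusive rule. Equivalence is Ackermann-complete even for inclusive specifications. Every specification in the class has a cycle-free equivalent and a finite-state monitor, but neither has a primitive recursive size bound. The lower bounds need the input alphabet to be part of the input: for a fixed alphabet, all our upper bounds are primitive recursive.

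## 1 Introduction

Nfer is a language whose rules turn a trace of events into a hierarchy of labeled time intervals [7]. An *inclusive* rule derives an interval from two existing ones, while an *exclusive* rule derives one from the absence of another. Rules may depend on each other cyclically. The inclusive rules form the original language, and they are the ones supported by the Scala implementation at JPL [9].

Kauffman, Larsen, and Zimmermann [8] began the static analysis of nfer without data. They proved satisfiability undecidable and identified two decidable fragments. For inclusive specifications the problem is in PTime, and for cycle-free ones it is decidable and NExpTime-hard. These results suggest that recursion is harmless as long as no negation feeds into it.

Satisfiability is only the first question one asks about inclusive rules, however. A user who rewrites a specification wants to know whether the new version is equivalent to the old one. A user with two alarms wants to know whether one can be raised without the other. The second question asks for satisfiability of inclusive cycles followed by an exclusive rule, which lies in neither fragment.

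We call a specification *late-exclusive* if none of its cycles depends on an exclusive rule. This class contains both decidable fragments. For data-free specifications, with the input alphabet given as part of the input, we prove the following.

1. Satisfiability of late-exclusive specifications is Ackermann-complete. One exclusive rule suffices for hardness.
2. Equivalence of inclusive specifications is Ackermann-complete.
3. Every late-exclusive specification can be rewritten without cycles, and a finite automaton can monitor whether it generates a given identifier. The worst-case cost of both is not primitive recursive, even for inclusive specifications.

Thus a single exclusive rule separates polynomial time from non-primitive recursive complexity. The third result also addresses, for this class, the question about monitoring raised in [8].

The main work is the lower bound. The undecidability proof in [8] uses exclusive rules to find consecutive events. Inclusive rules cannot do this on all traces, since inserting an event never destroys an interval. We show that they can do it on one particular trace of Ackermannian length. A final test then discards the traces on which they make a mistake.

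### 1.1 Related Work

Kauffman and Zimmermann [9] classify the evaluation problem for nfer with data. We know of no published work on equivalence of nfer specifications.

Inclusive specifications are Datalog programs over labeled linear orders. Grohe and Schwandtner [4] proved that Datalog programs are uniformly bounded on unlabeled linear orders and that their nonemptiness problem is ExpTime-complete. With labels, Higman's lemma [6] implies that the traces satisfying an inclusive specification form a regular language, but it gives no algorithm. Van der Meyden [10] uses well-quasi-orders in a similar nonconstructive way for queries over indefinite orders. Our upper bound refines approximations of a trace in the spirit of Valk and Jantzen [13]. It evaluates rules on infinite structures with few orbits, as in [2].

Our lower bound builds long measuring devices from short ones, following Stockmeyer [12]. Each level iterates the previous one, as in the inverse-Ackermann constructions of Alon and Schieber [1]. Our addresses are rankers in the sense of [14]. The final step reuses the grammar simulation of [8].

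## 2 Data-Free nfer

We recall the definitions of [8]. There is a finite set of identifiers with a subset $\Sigma$ of *input identifiers*. Rules only compare timestamps and never create new ones. We therefore identify a trace with a nonempty word over $\Gamma=2^\Sigma\setminus\{\emptyset\}$. The word has one position for each timestamp in the trace, carrying the identifiers of the events at that time.

An *interval* is a triple $(\eta,s,e)$ of an identifier and positions $s\le e$. It is *atomic* if $s=e$ and *proper* otherwise. The *initial* intervals of a word are the triples $(a,s,s)$ such that $s$ carries $a$.

### 2.1 Syntax

A specification $D$ is a finite list of inclusive rules $\eta\leftarrow\eta_1\oplus\eta_2$ and exclusive rules $\eta\leftarrow\eta_1\ \mathbf{unless}\ominus\eta_2$. After renaming, we may assume that no input identifier occurs on a left-hand side.

The graph $G(D)$ has an edge from a rule to every rule that uses its left-hand side. Exclusive rules may not lie on cycles. We say that $D$ is

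- *inclusive* if it has no exclusive rule,
- *cycle-free* if $G(D)$ is acyclic, and
- *late-exclusive* if no cycle is reachable from an exclusive rule.

### 2.2 Semantics

An inclusive rule generates an $\eta$-interval from $(\eta_1,s_1,e_1)$ and $(\eta_2,s_2,e_2)$ as follows.

| $\oplus$ | Condition | Endpoints of the result |
|---|---|---|
| before | $e_1<s_2$ | $s_1,\ e_2$ |
| meet | $e_1=s_2$ | $s_1,\ e_2$ |
| during | $s_2\le s_1,\ e_1\le e_2$ | $s_2,\ e_2$ |
| coincide | $s_1=s_2,\ e_1=e_2$ | $s_1,\ e_1$ |
| start | $s_1=s_2$ | $s_1,\ \max(e_1,e_2)$ |
| finish | $e_1=e_2$ | $\min(s_1,s_2),\ e_1$ |
| overlap | $s_1<e_2,\ s_2<e_1$ | $\min(s_1,s_2),\ \max(e_1,e_2)$ |
| slice | $s_1<e_2,\ s_2<e_1$ | $\max(s_1,s_2),\ \min(e_1,e_2)$ |

An exclusive rule generates $(\eta,s_1,e_1)$ from $(\eta_1,s_1,e_1)$ unless there is a different interval $(\eta_2,s_2,e_2)$ with $e_2<s_1$ (**after**), $e_2=s_1$ (**follow**), or $s_1\le s_2\le e_2\le e_1$ (**contain**).

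The strongly connected components of $G(D)$ are evaluated in topological order, each up to its least fixed point. An inclusive specification thus generates exactly the intervals that have a *derivation*: a binary tree of rule applications with initial intervals at its leaves.

We write nested expressions and unions on right-hand sides, which can be removed using fresh identifiers. The identifier $\mathit{Ord}$ is defined by $\mathit{Ord}\leftarrow a\ \mathbf{before}\ b$ for all $a,b\in\Sigma$. It labels all proper intervals.

### 2.3 Decision Problems

*Satisfiability* asks, given $D$, $\Sigma$, and a target $\eta_T$, whether $D$ generates an $\eta_T$-interval on some word. *Equivalence* asks whether two given specifications generate the same $\eta_T$-intervals on every word.

Let $A_0(x)=x+1$, $A_{j+1}(x)=A_j^{x+1}(1)$, and $\mathrm{ack}(k)=A_k(0)$. A function is *Ackermannian* if it is bounded by $\mathrm{ack}(p(n))$ for some primitive recursive $p$. The class Ackermann consists of the problems decidable in Ackermannian time. Hardness refers to primitive recursive many-one reductions.

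We use the following standard facts; see Schmitz [11]. The class contains problems that are not primitive recursive. A primitive recursive function of an Ackermannian function is Ackermannian. The functions $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{x+1}(x)$ are each primitive recursive, and $F_n(n)$ is Ackermannian. Every primitive recursive function is bounded by some $F_j$ on positive arguments.

## 3 Satisfiability and Equivalence of Late-Exclusive nfer

**Theorem 1.** *For data-free nfer, the following hold.*

1. *Satisfiability of late-exclusive specifications is Ackermann-complete. It is hard already for specifications with one exclusive rule.*
2. *Equivalence is Ackermann-complete both for inclusive and for late-exclusive specifications.*
3. *For each fixed $\Sigma$, these problems are primitive recursive.*

### 3.1 Both Problems are in Ackermann

We first bound the height of derivations independently of the trace.

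**Lemma 1.** *There is a constant $c$ with the following property. Let $D$ be inclusive with $n$ identifiers, and let $\gamma=|\Gamma|$. Every interval that $D$ generates on a word has a derivation of height at most $F_{c+\gamma+1}(n+\gamma+3)$.*

*Proof.* Let $(\eta,s,e)$ be generated on $w$, and put $x_0=n+\gamma+3$. We maintain a set $K$ of positions, initially $\{s,e\}$. Its *size* is $x=\max(|K|+1,x_0)$. A *block* is a maximal nonempty factor of $w$ that avoids $K$. There are at most $x$ blocks.

Obtain an infinite word $w_K$ by replacing each block with a copy of $\mathbb Q$, labeled by the letters of that block so that each of them occurs densely. Injections that preserve order and labels also preserve derivations. Since $w$ embeds into $w_K$ while fixing $K$, the interval $(\eta,s,e)$ has a derivation in $w_K$.

Let the *type* of a point of $w_K$ be the point itself if it is in $K$, and its block and letter otherwise. Consider two intervals that agree on their identifier, on the types of both endpoints, and on being atomic. By the usual back-and-forth argument, an automorphism of $w_K$ maps one to the other. They therefore have the same least derivation height.

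There are at most $2n(x(\gamma+1))^2\le R:=2x^5$ such classes of intervals. The least heights that occur form an initial segment of $\mathbb N$. Hence $(\eta,s,e)$ has a derivation in $w_K$ of height less than $R$, and this derivation uses at most $2^R$ points.

Suppose every block contains, as a subsequence, every word of length $2^R$ over its own letters. Then the points of the derivation embed into $w$ while fixing $K$. We obtain a derivation of height less than $R$ in $w$, and we stop.

Otherwise, some block misses such a word. Match that word greedily from the left for as long as possible, and add the matched positions to $K$. We call this a *split*. It replaces the block by blocks with fewer distinct letters, because each piece lacks the letter that was sought in it. The new size is at most $x+2^{2x^5}$, which is at most $F_c(x)$ for a suitable constant $c$. We then repeat the argument. The process stops because $w$ is finite.

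It remains to bound the final size. A *$j$-phase* is a sequence of splits of blocks with at most $j$ distinct letters, followed by at most one arbitrary split. We claim that a $j$-phase raises the size from $x$ to at most $F_{c+j}(x)$. This is clear for $j=0$. In a $(j+1)$-phase, no block with $j+1$ letters is created before the final arbitrary split, and at most $x$ such blocks exist at the start. So the phase consists of at most $x+1$ many $j$-phases, which proves the claim.

The whole process is a $\gamma$-phase. The final height is therefore at most $F_c(F_{c+\gamma}(x_0))\le F_{c+\gamma+1}(x_0)$. ∎

**Lemma 2.** *From a late-exclusive specification, one can compute an equivalent cycle-free one in Ackermannian time. For fixed $\Sigma$, the time is primitive recursive.*

*Proof.* Let $D_0$ consist of the rules from which a cycle is reachable. It is inclusive and contains every rule whose left-hand side occurs in $D_0$. Let $b$ be the bound of Lemma 1 for $D_0$.

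Replace each rule $\eta\leftarrow\eta_1\oplus\eta_2$ of $D_0$ by the rules $\eta^{i+1}\leftarrow\eta_1^i\oplus\eta_2^i$ for $0\le i<b$. Here $a^i=a$ for input identifiers, $\eta^b=\eta$, and all other identifiers $\eta^i$ are fresh. Then $\eta^i$ labels the $\eta$-intervals with a derivation of height at most $i$. The resulting specification is cycle-free and, by Lemma 1, equivalent to the original. ∎

Every rule is first-order definable over the order of positions. So a cycle-free specification yields a first-order formula $\varphi(s,e)$ that defines its $\eta_T$-intervals, as observed in [8]. First-order sentences over finite words translate into finite automata in primitive recursive time [3].

We apply this translation to $\exists s\exists e\,\varphi$ and to $\exists s\exists e\,\neg(\varphi_1\leftrightarrow\varphi_2)$. With Lemma 2, this proves all upper bounds in Theorem 1.

### 3.2 Inclusive Rules Define Long Successor Relations

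**Theorem 2.** *Given $k$, one can compute in time $2^{O(k)}$ an inclusive specification with an identifier $\mathit{Next}$ and the following property. There is a word with positions $m_0<\dots<m_M$, where $M=2^{\mathrm{ack}(k)}$, on which the $\mathit{Next}$-intervals are exactly those from $m_i$ to $m_{i+1}$ for $0\le i<M$.*

Inclusive rules can move an endpoint by *at least* one position. In a stretch of length $N$, making $v$ such moves from the left and $N-v$ from the right identifies a single position. Counting the moves requires a *ruler*, a region in which the successor relation is already known.

The difficulty is that rulers cannot be shared freely. If two counts use the same ruler position and the same identifier, the weaker bound hides the stronger one. We therefore give each count its own auxiliary positions, called helpers. The following intermediate formalism keeps track of them.

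#### Frames and programs

For $t\ge0$ and $h\ge1$, a *$(t,h)$-frame* is a finite linear order of *marks* and *helpers*. It has $2^t+1$ marks, including its first and last position, and $16h$ helpers between any two consecutive marks. A *gap* is a pair of consecutive marks. A *labeling* assigns a set of letters to each position, with $\mathsf{mark}$ exactly on the marks and $\mathsf{help}$ exactly on the helpers.

A *program* is a finite set of inclusions $X\supseteq E$. Variables $X$ range over sets of pairs $(s,e)$ with $s\le e$. Expressions $E$ are built from variables using union, intersection, composition (written as juxtaposition), and

$$
\begin{aligned}
[a]&=\{(x,x): x\text{ carries }a\},\\
\mathit{Lt}&=\{(s,e): s<e\text{ are marks}\},\\
\mathrm{pre}(E)&=\{(s,e): e\text{ is a mark and }s<e<e'\text{ for some }(s,e')\in E\},\\
\mathrm{suf}(E)&=\{(s,e): s\text{ is a mark and }s'<s<e\text{ for some }(s',e)\in E\}.
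\end{aligned}
$$

There are two distinguished variables, $\mathit{Next}$ and $H$, and $H$ never occurs on a left-hand side. A *solution* on a labeled frame satisfies all inclusions and the following condition: if a gap is in $\mathit{Next}$, then all pairs of consecutive positions in that gap, its marks included, are in $H$. Such a gap is *released*.

By monotonicity, there is a least solution. A program *solves* a frame if, for some labeling, $\mathit{Next}$ is exactly the set of gaps in the least solution.

**Lemma 3.** *Suppose $\Pi$ solves every $(t,h)$-frame with $t\le\min(f(h),\mathrm{ack}(k))$, where $f$ takes values in $\mathbb N$. Put $g(t)=t+2+f(2^t)$. From $\Pi$ and $k$, one can compute a program $\Pi'$ of size $O(|\Pi|+k)$ that solves every $(t,h)$-frame with $t\le\min(g^h(0),\mathrm{ack}(k))$.*

We first need a long sequence in which early positions have short descriptions from the right.

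**Lemma 4.** *There is a sequence $\lambda_0\dots\lambda_{\ell-1}$ over $\{0,\dots,k\}$ with $\ell\ge\mathrm{ack}(k)-1$ and the following property. For all $i<m\le\ell$, there is a word $b_1\dots b_u$ with $1\le u\le i+1$ such that $i$ is the largest value of $i_u$ among all chains $m>i_1>\dots>i_u\ge0$ with $\lambda_{i_v}=b_v$ for all $v$.*

*Proof.* Run the usual stack machine for Ackermann's function. It starts with the stack $k$ and the counter $0$, and its steps are

$$(0\,\sigma,\ x)\to(\sigma,\ x+1),\qquad((j+1)\,\sigma,\ x)\to(j^{x+1}\sigma,\ 1).$$

Let $\lambda_i$ be the symbol popped in step $i$, counting from $0$. The machine stops after some number $\ell$ of steps with counter $A_k(0)$. The stack length plus the counter starts at $1$ and grows by at most $1$ per step. So $\mathrm{ack}(k)\le\ell+1$, and before step $i$ the stack has length at most $i+1$.

Let that stack be $a_1a_2\dots$, with $a_1$ on top. Then $\lambda_i\dots\lambda_{m-1}=a_1w_1\dots a_uw_u$ for some $1\le u\le i+1$, where all symbols of $w_v$ are smaller than $a_v$. A greedy search from the right for $a_u,\dots,a_1$ finds exactly the displayed occurrences. So $a_u\dots a_1$ is the required word. ∎

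We now construct $\Pi'$. Fix a $(t,h)$-frame with $t\le\min(g^h(0),\mathrm{ack}(k))$, and identify its marks with $0,\dots,2^t$. The labeling will depend on the frame, but the inclusions will not. There are five steps.

1. We arrange the helpers into $h$ tracks.
2. We divide the frame into windows nested to depth at most $h$, and each window into zones of doubling length.
3. We use copies of $\Pi$ to find the windows directly below a zone.
4. We use a released zone as a ruler for counting.
5. We use these counts to prepare the next zones.

Each variable gets an *intended value*. For $\mathit{Next}$ it is the set of gaps, and for $H$ the set of all consecutive pairs. As we go, we check that the intended values satisfy each inclusion. The least solution then has *only* gaps in $\mathit{Next}$. Afterwards we show that it has *all* of them.

#### Step 1: Tracks

Divide the helpers of each gap into $h$ *cells* of 16 consecutive helpers. The last helper of each cell carries $\mathsf{across}$, and the others carry $\mathsf{within}$. Add

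$$
\begin{aligned}
\mathit{Out}&\supseteq[\mathsf{help}]\,H\,([\mathsf{mark}]\cup\mathit{Out}),\\
\mathit{In}&\supseteq([\mathsf{mark}]\cup\mathit{In})\,H\,[\mathsf{help}],\\
\mathit{Fold}&\supseteq[\mathsf{help}]\,H\,([\mathsf{mark}]\cup\mathit{Fold})\,H\,[\mathsf{help}],\\
\mathit{Step}&\supseteq[\mathsf{within}]\,H\ \cup\ [\mathsf{across}]\,\mathit{Fold}.
\end{aligned}
$$

The intended values are the least ones for the intended $H$. Thus $\mathit{Out}$ links a helper to the next mark, and $\mathit{In}$ links the previous mark to a helper. The relation $\mathit{Fold}$ links helpers in adjacent gaps that are equally far from the mark between them.

It follows that $\mathit{Step}$ partitions the helpers into $h$ paths, each visiting one cell in every gap. We call these paths *tracks* and number them $1,\dots,h$. If all gaps between two marks are released, then all intended pairs of these four variables between those marks are derived.

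#### Step 2: Windows and zones

Let $t_0=0$ and $t_{d+1}=g(t_d)$. We define a tree of *windows*. A window is a pair of marks $[l,r]$ with $r-l=2^\rho$. It has *rank* $\rho$ and a *level* $d$, with $\rho\le t_d$. The root is the whole frame and has level $h$. A window of rank $0$ is a single gap and has no children.

A window of rank $\rho\ge1$ has level $d\ge1$. Its *posts* are

$$p_i=l+2^i\quad\text{and}\quad q_i=r-2^i\qquad(0\le i<\rho),$$

where $p_{\rho-1}=q_{\rho-1}$. Its *zones* are

$$Z_i=[p_i,p_{i+1}]\quad\text{and}\quad\bar Z_i=[q_{i+1},q_i]\qquad(0\le i\le\rho-2).$$

The zones cover the window except for its first and last gap. Divide each of $Z_i$ and $\bar Z_i$ into $2^{i-j}$ windows of rank $j=\min(i,t_{d-1})$ and level $d-1$. These are the *children* of the window.

A window *owns* its posts and the endpoints of its children. Every mark $y$ other than $0$ and $2^t$ has exactly one owner, which we write $[l(y),r(y)]$. The windows having $y$ in their interior are exactly its owner and the owner's ancestors. The intended values of the next variables are as follows.

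| Variable | Intended value |
|---|---|
| $\mathit{Win}$ | all windows |
| $\mathit{Zone}$ | all zones |
| $\mathit{Left}$ | all pairs $(l(y),y)$ |
| $\mathit{Right}$ | all pairs $(y,r(y))$ |
| $\mathit{Sib}$ | all pairs $s<e$ of marks with the same owner |

Put $\mathsf{first}$ and $\mathsf{last}$ on the ends of the frame, and $\mathsf{unit}$ on the left ends of windows of rank $0$. Add

$$
\mathit{Next}\supseteq[\mathsf{unit}]\,\mathit{Win},\qquad
\mathit{Sib}\supseteq\mathrm{suf}(\mathit{Left})\cap\mathrm{pre}(\mathit{Right}).
$$

The first inclusion holds because no mark is the left end of two windows. In the second, a pair on the right-hand side has each of its marks in the interior of the other's owner. So the two owners are equal.

#### Step 3: Copies of $\Pi$

Consider a zone $Z_i$ or $\bar Z_i$ of a window of level $d$, with children of rank $j$. Its *instance* is the frame whose marks are the endpoints of these children, and whose helpers are the helpers of track $d$ in the zone.

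This is an $(i-j,2^j)$-frame. Either $i=j$, or $j=t_{d-1}$ and

$$i-j\le t_d-2-t_{d-1}=f(2^j).$$

Also $i-j\le t\le\mathrm{ack}(k)$. Hence $\Pi$ solves the instance.

Color the zones of each window alternately with $0$ and $1$. Instances of the same color are disjoint. Indeed, each mark has one owner, zones of one window with the same color are not adjacent, and windows of the same level have disjoint interiors.

For each color $c$, we include a copy $\Pi^c$ of $\Pi$. All variables and letters get the superscript $c$, and the constant $\mathit{Lt}$ becomes a variable $\mathit{Lt}^c$. Every subexpression $\mathrm{pre}(E)$ or $\mathrm{suf}(E)$ is intersected with a new variable $\mathit{Same}^c$. Each instance of color $c$ receives, in the letters of $\Pi^c$, a labeling with which $\Pi$ solves it.

Put $\mathsf{color}^c$ on the left ends of the zones of color $c$. In each gap of an instance of color $c$, the first helper carries $\mathsf{enter}^c$, the last carries $\mathsf{leave}^c$, and all but the last carry $\mathsf{stay}^c$. Add

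$$
\begin{aligned}
\mathit{Lt}^c&\supseteq[\mathsf{color}^c]\,\mathit{Zone}\ \cup\ \big(\mathit{Sib}\cap(\mathrm{pre}(\mathit{Lt}^c)\cup\mathrm{suf}(\mathit{Lt}^c))\big),\\
H^c&\supseteq\mathit{In}\,[\mathsf{enter}^c]\ \cup\ [\mathsf{stay}^c]\,\mathit{Step}\ \cup\ [\mathsf{leave}^c]\,\mathit{Out},\\
\mathit{Same}^c&\supseteq\mathit{Lt}^c\cup H^c\cup\mathit{Same}^c\,\mathit{Same}^c,\\
\mathit{Win}&\supseteq[\mathsf{first}]\,\mathit{Lt}\,[\mathsf{last}]\ \cup\ \mathit{Next}^0\cup\mathit{Next}^1.
\end{aligned}
$$

The intended value of $\mathit{Same}^c$ consists of the pairs $s<e$ in a common instance of color $c$. For every other $X^c$, including $\mathit{Lt}^c$ and $H^c$, it is the union over these instances of the value of $X$ in the least solution of $\Pi$.

The four inclusions hold because the marks that a window owns in one of its zones are exactly the marks of that zone's instance, and the gaps of the instance are children.

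The inclusions of $\Pi^c$ hold as well, because each of its expressions evaluates to the union of the values of the original expression on the instances. This follows by induction on the expression. Disjointness handles intersection and composition. Intersecting with $\mathit{Same}^c$ keeps the new endpoint produced by $\mathrm{pre}$ or $\mathrm{suf}$ in the same instance.

For the converse direction, we need the following.

**Lemma 5.** *Consider a solution of $\Pi'$ and an instance $I$ of color $c$. Suppose that $\mathit{Lt}^c$ contains all pairs $s<e$ of marks of $I$. Suppose also that, for every gap of $I$ in $\mathit{Next}^c$, all consecutive pairs of $I$ in that gap are in $H^c$. Then $\mathit{Next}^c$ contains all gaps of $I$.*

*Proof.* Compute the least solution of $\Pi$ on $I$ in steps, each applying one inclusion or releasing one gap. We maintain two invariants:

- The current value of each variable $X$ is contained in $X^c$.
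- Each endpoint of a proper pair derived so far is a mark of $I$ or a helper in a gap of $I$ that has already been released.

A release preserves both invariants by assumption. Both extend from variables to expressions by induction, where only the added intersections with $\mathit{Same}^c$ need an argument. A pair in $\mathrm{pre}(E)$ or $\mathrm{suf}(E)$ has a mark as one endpoint. By the second invariant, its other endpoint is a mark or a helper in a released gap. The endpoints are therefore joined by a path of pairs from $H^c$ and $\mathit{Lt}^c$, so the pair is in $\mathit{Same}^c$. ∎

#### Step 4: Counting along a ruler

In each window, every post carries the label $\mathsf{post}$. For $0\le i<\rho-2$, the post $p_{i+2}$ also carries the label $\lambda_i$ from Lemma 4, and $q_{i+2}$ carries a barred copy $\bar\lambda_i$. The sequence is long enough because $\rho\le\mathrm{ack}(k)$. Let $\Lambda$ be the set of all these labels.

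Fix a window $W$ of rank $\rho$ and level $d$, and an index $0\le i\le\rho-3$. The *ruler* of $Z_i$ consists of the $16\cdot2^i$ helpers of track $d$ in $Z_i$. Distinct rulers are disjoint.

An *instruction* is either $\mathsf{any}$ or a label $a\in\Lambda$. The marks *admissible* for $\mathsf{any}$ are all marks $\ge p_{i+1}$. Those admissible for $a$ are the posts of $W$ that are $\ge p_{i+1}$ and carry $a$.

A *script* is a sequence of instructions written from right to left on consecutive helpers $x_1>x_2>\cdots$ of the ruler. An instruction $a$ is written as the letter $?a$. The helper $x_1$ also carries $\mathsf{begin}$, and the others carry $\mathsf{cont}$. Scripts will not overlap. Finally, the rightmost helper of the ruler carries $\mathsf{stop}$, and the others carry $\mathsf{go}$. Add

$$
\begin{aligned}
\mathit{Exit}&\supseteq[\mathsf{stop}]\,\mathit{Out}\ \cup\ [\mathsf{go}]\,\mathit{Step}\,\mathit{Exit},\\
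\mathit{Adm}&\supseteq[?\mathsf{any}]\,\mathit{Exit}\,([\mathsf{mark}]\cup\mathit{Lt})\ \cup\ \bigcup_{a\in\Lambda}[?a]\,\mathit{Exit}\,([\mathsf{mark}]\cup\mathit{Sib})\,[a],\\
\mathit{Desc}&\supseteq[\mathsf{begin}]\,\mathit{Adm}\ \cup\ \big([\mathsf{cont}]\,\mathit{Adm}\cap\mathrm{pre}(\mathit{Step}\,\mathit{Desc})\big),\\
\mathit{Asc}&\supseteq[\mathsf{begin}]\,\mathit{Adm}\ \cup\ \big([\mathsf{cont}]\,\mathit{Adm}\cap\mathit{Step}\,\mathit{Asc}\,\mathit{Lt}\big).
\end{aligned}
$$

The intended values can be read off these inclusions:

- $\mathit{Exit}$ links each helper of the ruler to $p_{i+1}$.
- $\mathit{Adm}$ links each helper of a script to the marks admissible for its instruction.
- $(x_v,e)\in\mathit{Desc}$ iff there are marks $e_1>\dots>e_v=e$ admissible for the first $v$ instructions, in order.
- $\mathit{Asc}$ is defined likewise with $e_1<\dots<e_v=e$.

Call a sequence of instructions a *descending address* of $y$ if $y$ is the largest possible end of such a descending chain. Call it an *ascending address* of $y$ if $y$ is the smallest possible end of an ascending chain.

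The ruler has two *targets*, the zones $Z_{i+1}$ and $\bar Z_{i+1}$. Let $b_1\dots b_u$ be the word from Lemma 4 for $i$ and $m=\rho-2$. The ends of the targets have the following addresses, each of length at most $i+2$.

| Target | Ascending address of left end | Descending address of right end |
|---|---|---|
| $[p_{i+1},p_{i+2}]$ | $\mathsf{post}$ | $b_1\dots b_u$ |
| $[q_{i+2},q_{i+1}]$ | $\bar b_1\dots\bar b_u$ | $\mathsf{post}$, repeated $i+2$ times |

#### Step 5: Preparing the targets

Write a target as $[z,z+N]$, where $N=2^{i+1}$. Its *job* occupies consecutive helpers of the ruler. From right to left, it consists of:

1. a script made of the ascending address of $z$, followed by $N-1$ instructions $\mathsf{any}$;
2. at most one unused helper;
3. a script made of the descending address of $z+N$, followed by $N-1$ instructions $\mathsf{any}$.

We choose the second part so that an odd number of helpers lies between the two runs of $\mathsf{any}$. The middle one of these carries $\mathsf{pivot}$, and all helpers of the job to its left carry $\mathsf{arm}$. A job uses at most $2(i+2)+2N-1\le8\cdot2^i$ helpers, so both jobs fit on the ruler.

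For $1\le v<N$, let $x$ hold the $v$-th $\mathsf{any}$ of the descending script. The largest $e$ with $(x,e)\in\mathit{Desc}$ is $z+N-v$. The reflection $x'$ of $x$ in the pivot, measured along the track, holds the $(N-v)$-th $\mathsf{any}$ of the ascending script. The smallest $e$ with $(x',e)\in\mathit{Asc}$ is also $z+N-v$. So the two scripts together identify exactly this mark. We put $\mathsf{pick}$ on $x$ if this mark is owned by a child of $W$.

In the job for $Z_{i+1}$, put $\mathsf{zone}$ on the last instruction of the descending address. Put $\mathsf{root}$ on the marks owned by the root. In every window, put $\mathsf{p0}$ and $\mathsf{p1}$ on $p_0$ and $p_1$, where these exist. Add

$$
\begin{aligned}
\mathit{Mir}&\supseteq[\mathsf{pivot}]\ \cup\ [\mathsf{arm}]\,\mathit{Step}\,\mathit{Mir}\,\mathit{Step},\\
\mathit{Aim}&\supseteq[\mathsf{pick}]\,(\mathit{Desc}\cap\mathit{Mir}\,\mathit{Asc}),\\
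\mathit{Left}&\supseteq[\mathsf{first}]\,\mathit{Lt}\,[\mathsf{root}]\ \cup\ \big(\mathrm{pre}(\mathit{Win})\cap\mathrm{suf}(\mathit{Aim})\big),\\
\mathit{Zone}&\supseteq[\mathsf{p0}]\,\mathit{Sib}\,[\mathsf{p1}]\ \cup\ [\mathsf{post}]\,\big(\mathit{Sib}\cap\mathrm{suf}([\mathsf{zone}]\,\mathit{Desc})\big),\\
\mathit{Next}&\supseteq\mathit{Left}\,[\mathsf{p0}].
\end{aligned}
$$

The intended $\mathit{Mir}$ links each pivot and each arm helper to its reflection in the pivot of its job. The intended $\mathit{Aim}$ links each picked helper to the mark it identifies. The inclusions for $\mathit{Mir}$, $\mathit{Aim}$, and $\mathit{Next}$ then hold, as do the first terms for $\mathit{Left}$ and $\mathit{Zone}$. We check the two remaining terms.

Let $(s,y)\in\mathrm{pre}(\mathit{Win})\cap\mathrm{suf}(\mathit{Aim})$. Then $y$ is owned by a child of some window $W$, and $s$ lies to the right of a helper inside $W$. Also, $s$ is the left end of a window with $y$ in its interior. That window cannot be $W$ or an ancestor of $W$, since these start to the left of the helper. So it is the owner of $y$, and $s=l(y)$.

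Let $(s,e)$ belong to the second term for $\mathit{Zone}$, using a helper on the ruler of $Z_i$ in $W$. Then $e$ is a post of $W$ with $e\le p_{i+2}$, and $s$ is a post of $W$ with $p_i<s<e$. Hence $(s,e)=Z_{i+1}$.

Finally, we add a mirror image of Steps 4 and 5, obtained by reversing the order of positions. In the inclusions, this reverses compositions and exchanges $\mathrm{pre}$ with $\mathrm{suf}$, $\mathit{Out}$ with $\mathit{In}$, $\mathit{Left}$ with $\mathit{Right}$, and $\mathsf{first}$ with $\mathsf{last}$. The letters and variables introduced in those two steps get fresh copies. The rulers of the mirror image lie in the zones $\bar Z_i$. Its inclusions hold by symmetry, since the tree of windows is symmetric.

This completes $\Pi'$, which has size $O(|\Pi|+k)$.

#### All gaps are released

**Lemma 6.** *Consider the least solution of $\Pi'$ and a window $W=[l,r]$ in $\mathit{Win}$. Suppose that $(l,y)\in\mathit{Left}$ and $(y,r)\in\mathit{Right}$ for every mark $y$ owned by $W$. Then all gaps in $W$ are released.*

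*Proof.* We use induction on the level $d$ of $W$. A window of rank $0$ is released through $\mathsf{unit}$, so assume that the rank is positive. The first and last gap of $W$ are released through $\mathit{Left}\,[\mathsf{p0}]$ and its mirror image. Moreover, $\mathit{Sib}$ contains all pairs $s<e$ of marks owned by $W$.

Call a zone of $W$ *ready* if two conditions hold. First, it is in $\mathit{Zone}$. Second, every mark owned by one of its children has an $\mathit{Aim}$-pair from the left of the zone and a mirrored $\mathit{Aim}$-pair to the right of the zone.

*All gaps of a ready zone are released.* Let $I$ be its instance and $c$ its color. The inclusion for $\mathit{Lt}^c$ yields all pairs $s<e$ of marks of $I$. Suppose that a gap $C$ of $I$, which is a child of $W$, is in $\mathit{Next}^c$. Then $C\in\mathit{Win}$. By readiness, the marks owned by $C$ receive their $\mathit{Left}$- and $\mathit{Right}$-pairs. By the induction hypothesis, all gaps in $C$ are released. So $\mathit{In}$, $\mathit{Step}$, and $\mathit{Out}$ have their intended pairs inside $C$, and $H^c$ contains the consecutive pairs of $I$ in $C$.

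Lemma 5 now shows that every child in the zone is in $\mathit{Next}^c$. As we have just seen, all gaps in these children are then released.

*All zones are ready.* We show this for $Z_i$ and $\bar Z_i$ by induction on $i$. The zones $Z_0$ and $\bar Z_0$ are in $\mathit{Zone}$ through $[\mathsf{p0}]\,\mathit{Sib}\,[\mathsf{p1}]$ and its mirror image. Their children have rank $0$ and own no marks.

Suppose $Z_i$ and $\bar Z_i$ are ready, where $i\le\rho-3$. All their gaps are released. Hence $\mathit{Exit}$, $\mathit{Adm}$, $\mathit{Desc}$, $\mathit{Asc}$, $\mathit{Mir}$, and $\mathit{Aim}$ contain all their intended pairs starting on the ruler of $Z_i$. Deriving these needs only $\mathit{Lt}$, the relations $\mathit{Step}$ and $\mathit{Out}$ inside $Z_i$, and $\mathit{Sib}$ on the marks owned by $W$.

This puts $Z_{i+1}$ into $\mathit{Zone}$ and supplies the $\mathit{Aim}$-pairs for both targets. Symmetrically, the ruler of $\bar Z_i$ puts $\bar Z_{i+1}$ into $\mathit{Zone}$ and supplies the mirrored pairs for both targets. So $Z_{i+1}$ and $\bar Z_{i+1}$ are ready. ∎

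*Proof of Lemma 3.* The intended values form a solution, so the least solution has only gaps in $\mathit{Next}$. The root satisfies the assumptions of Lemma 6 through the letters $\mathsf{first}$, $\mathsf{last}$, and $\mathsf{root}$. Hence all gaps are in $\mathit{Next}$. ∎

We can now iterate the construction and translate the result into nfer.

*Proof of Theorem 2.* The program $\Pi_0$ with the single inclusion $\mathit{Next}\supseteq\mathit{Lt}$ solves every $(0,h)$-frame. Repeated use of Lemma 3 gives programs $\Pi_j$ for the functions

$$f_0(h)=0,\qquad g_j(t)=t+2+f_j(2^t),\qquad f_{j+1}(h)=g_j^h(0).$$

We claim that $g_j(t)\ge A_j(t)$ for $t\ge2$. This is clear for $j=0$. For the step, we use $2^t\ge t+2$ and $g_j(y)\ge y+2$ to get

$$g_{j+1}(t)\ \ge\ g_j^{2^t}(0)\ \ge\ g_j^{t+1}(g_j(0))\ \ge\ A_j^{t+1}(1)=A_{j+1}(t).$$

Therefore $f_{k+1}(2)=g_k(g_k(0))\ge\mathrm{ack}(k)$. So $\Pi_{k+1}$, which has size $2^{O(k)}$, solves the $(\mathrm{ack}(k),2)$-frame.

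View this labeled frame as a word whose input identifiers are the letters. Add $\mathsf{even}$ and $\mathsf{odd}$ according to the parity of each position, and $\mathsf h_1,\dots,\mathsf h_{32}$ on the helpers of each gap, in order. We implement the program on this word.

Letter tests are input identifiers, intersection is **coincide**, composition is **meet**, and $\mathit{Lt}$ is $\mathsf{mark}\ \mathbf{before}\ \mathsf{mark}$.

For $\mathrm{pre}$, let $\downarrow\! X$ denote $X\ \mathbf{slice}\ (\mathsf{first}\ \mathbf{meet}\ \mathit{Ord})$. It consists of all $(s,e)$ with $s<e\le e'$ for some $(s,e')\in X$, and possibly some atomic intervals of $X$. Put

$$Y=\big(\!\downarrow\!(X[\mathsf{even}])\big)[\mathsf{odd}]\ \cup\ \big(\!\downarrow\!(X[\mathsf{odd}])\big)[\mathsf{even}].$$

Every pair $(s,e)\in Y$ satisfies $s<e<e'$ for some $(s,e')\in X$. Conversely, $Y$ contains $(s,e'-1)$ whenever $(s,e')\in X$ and $s<e'-1$, where we now number all positions consecutively. Hence $\mathrm{pre}(X)=(\downarrow\! Y)[\mathsf{mark}]$. The operator $\mathrm{suf}$ is symmetric.

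Finally, with $\mathsf h_0=\mathsf h_{33}=\mathsf{mark}$, add

$$H\leftarrow\mathsf h_i\ \mathbf{meet}\ (\mathit{Next}\ \mathbf{slice}\ \mathit{Ord})\ \mathbf{meet}\ \mathsf h_{i+1}\qquad(0\le i\le32).$$

If $\mathit{Next}$ consists of gaps, these rules generate exactly the consecutive pairs in those gaps. So the least solution of $\Pi_{k+1}$ is closed under the nfer rules. Conversely, the nfer fixed point is a solution of $\Pi_{k+1}$. The two therefore agree on $\mathit{Next}$, and we take $m_0,\dots,m_M$ to be the marks. ∎

### 3.3 Both Problems are Ackermann-Hard

Theorem 2 describes the behavior of $\mathit{Next}$ on one word only. This suffices, because inclusive rules can detect when a $\mathit{Next}$-interval skips a relevant position.

*Proof of Theorem 1.* The upper bounds were shown in Section 3.1. For hardness, let $L$ be decided by a deterministic single-tape Turing machine in Ackermannian time, and let $x$ be an input.

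One can compute two context-free grammars whose languages intersect in the encodings of the accepting computations on $x$ [5]. We take them in Chomsky normal form, with disjoint nonterminals and start symbols $S$ and $S'$. The intersection is nonempty iff $x\in L$. In that case it contains a word of length at most $\mathrm{ack}(k)$, where $k$ is a primitive recursive function of $|x|$.

Take the specification of Theorem 2 for $k$. Add the terminals as fresh input identifiers, together with the rules

$$
\begin{aligned}
U&\leftarrow\mathit{Next}\ \mathbf{coincide}\ (a\ \mathbf{meet}\ \mathit{Ord})&&\text{for productions }U\to a,\\
U&\leftarrow V\ \mathbf{meet}\ V'&&\text{for productions }U\to VV',\\
\mathit{Good}&\leftarrow S\ \mathbf{coincide}\ S',\\
\mathit{Bad}&\leftarrow a\ \mathbf{coincide}\ b&&\text{for terminals }a\ne b,\\
\mathit{Bad}&\leftarrow a\ \mathbf{slice}\ \mathit{Next}&&\text{for terminals }a.
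\end{aligned}
$$

The last rule fires exactly when a terminal lies strictly inside a $\mathit{Next}$-interval. We claim that $x\in L$ iff some word generates a $\mathit{Good}$-interval and no $\mathit{Bad}$-interval.

Suppose $u_0\dots u_{n-1}$ lies in the intersection and $n\le\mathrm{ack}(k)$. Take the word of Theorem 2 and add $u_i$ at position $m_i$. This does not change $\mathit{Ord}$ or $\mathit{Next}$. So $(\mathit{Good},m_0,m_n)$ is generated, and no $\mathit{Bad}$-interval is.

Conversely, take any word without a $\mathit{Bad}$-interval. Each position carries at most one terminal, and no terminal lies strictly inside a $\mathit{Next}$-interval. By induction on derivations, if $(U,s,e)$ is generated for a nonterminal $U$, then $s<e$ and $U$ derives the sequence of terminals at the positions in $[s,e)$. A $\mathit{Good}$-interval thus yields a word in the intersection. This proves the claim.

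For an identifier $X$, define

$$\widehat X\leftarrow(X\ \mathbf{during}\ \mathit{Ord})\ \mathbf{slice}\ \mathit{Ord}.$$

Then $\widehat X$ labels all proper intervals if some $X$-interval exists, and none otherwise. We extend the rules above in three ways:

- $D_1$ adds $\eta_T\leftarrow\widehat{\mathit{Bad}}$.
- $D_2$ adds $\eta_T\leftarrow\widehat{\mathit{Bad}}\cup\widehat{\mathit{Good}}$.
- $D_3$ adds $\eta_T\leftarrow\mathit{Good}\ \mathbf{unless\ contain}\ \widehat{\mathit{Bad}}$.

The specifications $D_1$ and $D_2$ are inclusive. The specification $D_3$ is late-exclusive and has one exclusive rule. Since $\mathit{Good}$-intervals are proper, the claim shows that $x\in L$ iff $D_1$ and $D_2$ are inequivalent, and also iff $D_3$ is satisfiable. The class Ackermann is closed under complement, so both problems are hard. ∎

## 4 Monitoring of Late-Exclusive nfer

A *monitor* for $D$ and $\eta_T$ is a deterministic finite automaton over $\Gamma$ that accepts exactly the words on which $D$ generates an $\eta_T$-interval. It gives this verdict for each prefix of a trace, using memory and time per timestamp that are independent of the length of the trace. It does not output the intervals themselves.

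**Theorem 3.** *Every late-exclusive data-free specification has an equivalent cycle-free specification and a monitor. Both are computable in Ackermannian time, and in primitive recursive time for fixed $\Sigma$. If $\Sigma$ may vary, the size of neither is bounded by a primitive recursive function, even for inclusive specifications.*

*Proof.* The upper bounds follow from Lemma 2 and the translation into automata in Section 3.1.

Suppose all inclusive specifications had monitors of primitive recursive size. Consider $D_1$ and $D_2$ from Section 3.3. If $x\in L$, then on some word $D_2$ generates a target interval and $D_1$ does not. By the product construction, there is such a word whose length is at most the product of the sizes of the two monitors. If $x\notin L$, there is no such word.

We could therefore decide $L$ by evaluating both specifications on all words up to a primitive recursive length. Every problem in Ackermann would be primitive recursive, a contradiction.

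Finally, cycle-free equivalents of primitive recursive size would yield monitors of primitive recursive size by the translation in Section 3.1. ∎

## 5 Conclusion and Future Work

We have shown that the two decidable fragments of data-free nfer from [8] can be combined without losing decidability, provided that no cycle depends on an exclusive rule. Without this condition, satisfiability is undecidable [8]. With it, cycles add no expressive power, but they make specifications non-primitive recursively more succinct. They also make satisfiability and equivalence Ackermann-complete.

Several questions remain. For a fixed input alphabet our bounds are primitive recursive, and we do not know the exact complexity. Our lower bound relies on **slice** inside cycles, so the complexity of equivalence without it is also of interest. Finally, nfer is commonly run under the minimality meta-constraint [9]. That constraint breaks the monotonicity on which Lemma 1 depends, and our results do not cover it.
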